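# A Short Proof of Multi-arm Generalization for Restless Bandits via Volume Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy network for restless multi-arm bandits (RMABs) can be pretrained on $n$ instances of $N$ arms each and then run on new arms. Zhao et al. [2024] showed that if the network is optimal on its training instances, and some network is optimal on all instances, then its expected loss in Lagrangian value is $\tilde O(1/\sqrt{nN})$. We give a half-page proof under the same assumptions. It has three steps: (i) the loss on an instance is bounded by regrets on single arms; (ii) fixed weights that often have large regret are unlikely to fit all $nN$ training arms; (iii) a whole ball of weights near the learned ones does fit them. The proof uses no Rademacher complexity, covering net or concentration theorem, and it gives the faster rate $O(\log(nN)/(nN))$.

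## 1 Introduction

In a restless multi-arm bandit, a planner divides a budget among $N$ arms, each of which is a Markov decision process (MDP). The PreFeRMAB model of Zhao et al. [2024] uses one policy network for all arms, so that it can be deployed on arms it has never seen. Its main guarantee, their Proposition 1, says that generalization improves with both the number $n$ of training instances and the number $N$ of arms per instance.

The existing proof goes through uniform convergence. It symmetrizes to a Rademacher complexity and bounds that complexity with three lemmas. Along the way it applies concentration across arms and again across instances, builds one net for the Lagrange multiplier and another for the weights, and integrates tail bounds several times.

These steps can be avoided, because the assumptions give the error a sign. The optimal network is optimal on each arm separately, so a loss on one arm cannot be offset by a gain on another. The learned network therefore has zero regret on all $nN$ training arms.

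**This paper contributes the following:**

- A self-contained proof of the multi-arm generalization theorem. Its only tools are the inequality $1-x\le e^{-x}$, Tonelli's theorem and Jensen's inequality.
- From the same proof, an explicit bound of order $\log(nN)/(nN)$ in place of $\tilde O(1/\sqrt{nN})$.
- As a supplement, the optimal order $1/(nN)$ when the Lipschitz assumption holds at every initial state.

## 2 Related Work

**Lagrangian methods for RMABs.** Decoupling the arms by pricing the budget goes back to Whittle [1988]. Killian et al. [2022] trained neural policies for the decoupled problem. The theorem studied here is due to Zhao et al. [2024], and theirs is the only earlier proof of it that we know. Recent sample complexity results address different questions: learning a weakly coupled MDP from a generative model [Wu et al., 2026], and learning multipliers for integer programs [Le et al., 2026].

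**Fast rates.** It has been known since the work of Vapnik and Chervonenkis that realizable problems admit rates of order $1/m$ from $m$ samples, up to logarithms; see van Erven et al. [2015]. We observe that the assumptions of Zhao et al. define such a problem, with $m=nN$ and with the worst single-arm regret over all multipliers as the loss.

**Volume arguments.** Bounding generalization by the volume of a set of hypotheses that fit the data is the PAC-Bayesian idea of Shawe-Taylor and Williamson [1997] and McAllester [1999]. Our inequality (4) is an elementary form of it. Shrinking a convex set towards a chosen point comes from the analysis of universal portfolios by Blum and Kalai [1999], and is also used by Hazan et al. [2007]. We borrow both ideas and prove everything we need from them.

## 3 Problem Statement

We use the setting of Proposition 1 of Zhao et al. [2024]. The MDP of an arm is indexed by its feature $z$. Rewards satisfy $|R|\le R_{\max}$, the finitely many actions have costs $c_a\in[0,c_{\max}]$, the discount factor is $\beta\in[0,1)$, and the budget is $B$.

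A network with weights $\theta\in\Theta$ chooses an arm's action from that arm's state, its feature and a multiplier $\lambda\in[0,\lambda_{\max}]$. Its Lagrangian value on one arm started at state $s$ is

$$
v(s,\theta,\lambda,z)=\frac{\lambda B}{N(1-\beta)}+\mathbb E\sum_{h\ge0}\beta^h\big(R(x_h)-\lambda c_{a_h}\big),
$$

where $(x_h,a_h)$ is the arm's trajectory and $x_0=s$. The values of any two policies on the same arm differ by at most

$$
M=\frac{2R_{\max}+\lambda_{\max}c_{\max}}{1-\beta}.
$$

Fix initial states $\mathbf s=(s_1,\dots,s_N)$, which need not be equal. An *instance* $\hat\mu=(z_1,\dots,z_N)$ consists of $N$ features drawn independently from a distribution $\mu^*$. Its value is

$$
V(\mathbf s,\theta,\lambda,\hat\mu)=\frac1N\sum_{j=1}^N v(s_j,\theta,\lambda,z_j).
$$

Weights are *optimal* for $(\hat\mu,\lambda)$ if their policy is optimal in this relaxed problem, in which no constraint links the arms.

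The learner receives $n=n_{\mathsf{epochs}}$ independent instances $\hat\mu_i=(z_{i1},\dots,z_{iN})$ and returns weights $\hat\theta$, possibly using further randomness. It is compared with reference weights $\theta^*$ on a fresh instance, through the function

$$
\Delta(\theta)=\mathbb E_{\hat\mu}\Big[\inf_\lambda V(\mathbf s,\theta^*,\lambda,\hat\mu)-\inf_\lambda V(\mathbf s,\theta,\lambda,\hat\mu)\Big].
$$

**The task is to bound $\mathbb E\,\Delta(\hat\theta)$ from above.** Throughout, $\lambda$ ranges over $[0,\lambda_{\max}]$, logarithms are natural, and $v$ and $\hat\theta$ are measurable.

## 4 Generalization Bounds for RMABs

We outline the argument and then state the results. The proofs are in Appendices A and B.

### 4.1 Key Proof Ideas

**Regret on single arms:** We charge each arm its worst regret over all $\lambda$. This removes the multiplier from the problem and leaves $nN$ independent nonnegative losses.

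**A product in place of concentration:** Suppose that fixed weights have large regret on a fraction $p$ of the population. Then they have small regret on all training arms with probability at most $e^{-nNp}$.

**One ball in place of a net:** Shrinking $\Theta$ towards $\hat\theta$ by a factor $\varepsilon$ gives a ball of relative volume $\varepsilon^d$. All its points have small regret on all training arms. Comparing $\varepsilon^d$ with $e^{-nNp}$ gives the bound.

### 4.2 Multi-arm Generalization via Volume Comparison

The four assumptions below are those of Zhao et al.

**Proposition 1.** *Assume that:*

1. *The learned weights $\hat\theta\in\Theta$ are optimal for $(\hat\mu_i,\lambda)$, for all $i\le n$ and all $\lambda$.*
2. *Some $\theta^*\in\Theta$ is optimal for all $(\hat\mu,\lambda)$.*
3. *$\Theta$ is a Euclidean ball of radius $D$ in $\mathbb R^d$.*
4. *$V(\mathbf s,\theta,\lambda,\hat\mu)$ is $L$-Lipschitz in $\theta$ and $L$-Lipschitz in $\lambda$.*

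*Then*

$$
\mathbb E_{\hat\mu,\hat\theta}\Big[\inf_\lambda V(\mathbf s,\hat\theta,\lambda,\hat\mu)\Big]\ \ge\ \mathbb E_{\hat\mu}\Big[\inf_\lambda V(\mathbf s,\theta^*,\lambda,\hat\mu)\Big]-\frac{Md\log(nN^2)+4DL}{nN}. \tag{1}
$$

Since $\log(nN^2)\le2\sqrt{nN}$, the error term is at most $(2Md+4DL)/\sqrt{nN}$. This constant involves only parameters allowed in the $\tilde O$ of Zhao et al., so (1) contains their theorem in full.

*The proof shows why a larger $N$ helps: every arm is one more independent test that the learned network has passed.* It makes essential use of Assumption 2. The longer argument of Zhao et al. also yields a uniform deviation bound that holds without this assumption. That intermediate bound is not part of their theorem, and we neither need nor reprove it.

### 4.3 The Optimal Rate

Proposition 1 needs Assumption 4 only at the given $\mathbf s$. If the assumption holds at all initial states, the logarithm disappears.

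**Proposition 2.** *Under Assumptions 1–4, with Assumption 4 valid for every $\mathbf s$,*

$$
\mathbb E\,\Delta(\hat\theta)\le\frac{4dDL}{nN}.
$$

*Conversely, for all $n$ and $N$ there are a problem and a learner that meet these assumptions with $d=D=1$ and $L=\frac12$, and for which $\mathbb E\,\Delta(\hat\theta)\ge\frac1{e(nN+1)}$.*

## 5 Conclusion

Under its stated assumptions, multi-arm generalization is a realizable learning problem on $nN$ independent arms. One volume comparison then proves the theorem of Zhao et al., with a dependence on $nN$ that is optimal up to a logarithm.

## A Proof of Multi-arm Generalization

We may assume $D,M>0$, since otherwise $\Delta=0$. As $V$ is continuous in $\lambda$, restricting to rational $\lambda$ leaves $\Delta$ unchanged, and it makes the suprema below measurable.

**Step 1: Reduce to single arms.** Define

$$
g_j(\theta,\lambda,z)=v(s_j,\theta^*,\lambda,z)-v(s_j,\theta,\lambda,z),\qquad r_j(\theta,z)=\sup_\lambda g_j(\theta,\lambda,z).
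$$

We have $0\le g_j\le M$. Indeed, if $g_j$ were negative, running $\theta$ on arm $j$ and $\theta^*$ on the other arms would beat $\theta^*$, contrary to Assumption 2.

For $t\ge0$, let

$$
p_t(\theta)=\frac1N\sum_{j=1}^N\mathbb P_{z\sim\mu^*}\big(r_j(\theta,z)>t\big).
$$

A difference of infima is at most the supremum of the differences, so

$$
\Delta(\theta)\le\frac1N\sum_{j=1}^N\mathbb E_z\,r_j(\theta,z)\le t+Mp_t(\theta). \tag{2}
$$

**Step 2: Bad weights rarely fit.** Let $W_t$ be the random set of $\theta\in\Theta$ such that $r_j(\theta,z_{ij})\le t$ for all $i,j$. For fixed $\theta$, independence and $1-x\le e^{-x}$ give

$$
\mathbb P(\theta\in W_t)=\prod_{j=1}^N\Big(1-\mathbb P_z\big(r_j(\theta,z)>t\big)\Big)^n\le e^{-nNp_t(\theta)}. \tag{3}
$$

Let $\nu$ be the uniform probability measure on $\Theta$. By (3) and Tonelli's theorem,

$$
\mathbb E\int_{W_t}e^{nNp_t(\theta)}\,d\nu(\theta)\le1. \tag{4}
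$$

**Step 3: A whole ball fits.** Put $\varepsilon=1/(nN^2)$ and $t=2NDL\varepsilon=2DL/(nN)$, and let

$$
U_\varepsilon=(1-\varepsilon)\hat\theta+\varepsilon\Theta .
$$

This ball lies in $\Theta$ by convexity. It has $\nu(U_\varepsilon)=\varepsilon^d$, and its points are within $2D\varepsilon$ of $\hat\theta$.

Take $\theta\in U_\varepsilon$. For all $i,j,\lambda$, we use in turn $g_k\ge0$, Assumptions 1 and 2, and Assumption 4 to get

$$
g_j(\theta,\lambda,z_{ij})\le\sum_{k=1}^N g_k(\theta,\lambda,z_{ik})=N\big[V(\mathbf s,\hat\theta,\lambda,\hat\mu_i)-V(\mathbf s,\theta,\lambda,\hat\mu_i)\big]\le t. \tag{5}
$$

Hence $U_\varepsilon\subseteq W_t$. Assumption 4 also makes $\Delta$ an $L$-Lipschitz function, so (2) gives

$$
Mp_t(\theta)\ge\Delta(\theta)-t\ge\Delta(\hat\theta)-2t.
$$

Restricting the integral in (4) to $U_\varepsilon$ and applying Jensen's inequality, we obtain

$$
\varepsilon^d\exp\Big(\frac{nN}{M}\big(\mathbb E\,\Delta(\hat\theta)-2t\big)\Big)\le1 .
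$$

Taking logarithms gives $\mathbb E\,\Delta(\hat\theta)\le 2t+\frac{Md}{nN}\log\frac1\varepsilon$, which is (1). $\qquad\blacksquare$

## B Proof of the Optimal Rate

This appendix proves Proposition 2 and is not needed for Proposition 1.

**Upper bound.** Apply Assumption 4 to $N$ copies of one arm, all in the same state. This shows that $v$, and hence each $r_j$, is $L$-Lipschitz in $\theta$. Since $r_j(\theta^*,z)=0$, we get $r_j\le2DL$. The first two relations in (5), taken at $\theta=\hat\theta$, give $r_j(\hat\theta,z_{ij})=0$.

Now take any $\varepsilon\in(0,1]$ and put $t=2DL\varepsilon$. For $\theta\in U_\varepsilon$ we have $|r_j(\theta,z)-r_j(\hat\theta,z)|\le t$ for all $j$ and $z$. Thus $\theta\in W_t$ and $p_t(\theta)\ge p_{2t}(\hat\theta)$. By (4) and Jensen's inequality,

$$
\mathbb E\,p_{4DL\varepsilon}(\hat\theta)\le\frac{d\log(1/\varepsilon)}{nN}.
$$

Writing the expectations in (2) as integrals of tail probabilities gives

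$$
\mathbb E\,\Delta(\hat\theta)\le\int_0^{4DL}\mathbb E\,p_u(\hat\theta)\,du\le\frac{4dDL}{nN}\int_0^1\log\frac1\varepsilon\,d\varepsilon=\frac{4dDL}{nN}.
$$

**Lower bound.** Let states, actions and features lie in $\{0,1\}$. Take $R(s)=s$ and $\beta=\frac12$, with zero costs and $B=0$. Action $a$ moves an arm with feature $z$ to state $za$. The policy $\theta\in[-1,1]$ plays action $1$ with probability $(1+\theta)/2$. Then

$$
v(s,\theta,\lambda,z)=s+z(1+\theta)/2,
$$

so Assumptions 2–4 hold with $\theta^*=1$ and $L=\frac12$.

Let $z=1$ have probability $q=1/(nN+1)$. The learner returns $-1$ if all training features are $0$, and returns $1$ otherwise. This satisfies Assumption 1. Since $\Delta(-1)=q$ and $\Delta(1)=0$,

$$
\mathbb E\,\Delta(\hat\theta)=q(1-q)^{nN}\ge\frac1{e(nN+1)}.\qquad\blacksquare
$$
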